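\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mab}{M_{\alpha,\beta}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\goes}{\rightsquigarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Hess}{Hess}

\title{Steering smoothly interacting swarms to flocks\\ with a total force independent of their size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of $N$ self-propelled planar agents, coupled by a bounded radial force vanishing at infinity, when only one agent may be pushed at each time. The known strategy requires a push proportional to $N$. We prove that, if the force has an integrable Fourier transform, a push of size independent of $N$ steers every state exactly to every flock. Size $O(\log N)$ suffices for Morse potentials, and $O(\sqrt N)$ in general. Coincident agents are excluded when the potential is not $C^2$. For $C^2$-bounded potentials, the same bounds give every mill provided that self-propulsion is fast compared with the interactions; for arbitrary self-propulsion, we reach the mill rings that satisfy an explicit continuation condition. An example shows that neither an evenly spread force nor a fixed small fraction of leaders can do the same. The proof rests on a dimension-free balancing result of Steinitz type.
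\end{abstract}

\section{Introduction}

We consider $N\geq2$ agents with positions $x_i\in\R^2$ and velocities $v_i\in\R^2$, evolving according to
\begin{equation}\label{syst}
\dot x_i=v_i,\qquad \dot v_i=f(v_i)-F_i(x)+u_i,
\end{equation}
where $u_i(t)\in\R^2$ is the control and
$$
f(v)=(\alpha-\beta|v|^2)v,\qquad F_i(x)=\frac1N\sum_{j\neq i}\nabla W(x_i-x_j),\qquad \alpha,\beta>0 .
$$
The \emph{self-propulsion} $f$ selects the cruise speed $c=\sqrt{\alpha/\beta}$. We write
$$
g(s)=\alpha s-\beta s^3,\qquad \Mab=\max_{s\geq0}g(s)=\sqrt{\frac{4\alpha^3}{27\beta}} .
$$
The \emph{interaction potential} is $W(x)=U(|x|)$, and we always assume:
\begin{enumerate}[label=$\bf(U_0)$]
\item\label{U0} $U\in C^2(0,+\infty)$, $\ M_F=\sup|U'|<+\infty$, and $U'(r)\to0$ as $r\to+\infty$.
\end{enumerate}
We set $\nabla W(0)=0$. The state space $\X$ is $\R^{4N}$ if $W\in C^2(\R^2)$, and the set of states with pairwise distinct positions otherwise. Typical examples are the Morse potentials $U(r)=-C_Ae^{-r/\ell_A}+C_Re^{-r/\ell_R}$, and their variants in which $e^{-r}$ is replaced by $e^{-r^p/p}$ with $p>1$, called quasi-Morse in \cite{CKRT}.

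The uncontrolled model \cite{LRC,DCBC} is known for two kinds of patterns, whose stability is analysed in \cite{ABCV,CHM}. A \emph{flock} is a solution $x_i(t)=x_i^*+t\bar v$ with $F(x^*)=0$ and $|\bar v|=c$. A \emph{mill} is a solution in uniform rigid rotation. A \emph{mill ring} is a regular $N$-gon of radius $R$ whose vertices turn at speed $c$. It is a solution exactly when $\phi_N(R)=c^2/R$, where
$$
\phi_N(r)=\frac1N\sum_{p=1}^{N-1}\sin\Big(\frac{p\pi}N\Big)\,U'\Big(2r\sin\frac{p\pi}N\Big).
$$

Carrillo, Kalise, Rossi and Tr\'elat \cite{CKRT} proved that, for $C^2$-bounded potentials, every flock and mill can be reached if each agent receives its own force of size $M>\max(\Mab,M_F)$. The total force is then of order $N$. They also considered \emph{componentwise sparse controls of size $M$}: at each time at most one $u_i$ is nonzero, and $|u_i|\leq M$. Averaging their strategy gives such controls under the requirement $M>N\Mab$, which they describe as an unavoidable price. The reason is that they damp all agents together, so that $N$ propulsion forces have to be overcome at once. They point out that a weaker control may be trapped by a stable pattern, as in the black hole phenomenon of \cite{PPT}, and they list the design of more parsimonious controls among their perspectives.

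Sparse controls were introduced for alignment models in \cite{CFPT}, and extended to attraction-repulsion models with friction in \cite{BF} and to general dissipative systems in \cite{CPRT}. These works use a functional that the free dynamics does not increase, whereas in \eqref{syst} every agent is a source of energy. Transitions triggered by acting on one self-propelled agent are explored numerically in \cite{MF}. Mertz, Nersesyan and Rissel \cite{MNR} obtain exact controllability through one particle for first-order systems with singular kernels, with no bound on the control. We know of no earlier result giving every flock of \eqref{syst} with a total force $o(N)$.

Our goal is to show that the factor $N$ can be removed. If $\nabla W$ has an integrable Fourier transform, one actuator of fixed strength, free to switch between agents, takes a swarm of any size from any state to any flock, stable or not. We obtain the same conclusion for mills under additional assumptions. The idea is to take the swarm apart and to rebuild it. The difficulty is that a half-built flock is not in equilibrium: a badly chosen half can need a total force of order $N$ to be held in place, and a random half a force of order $\sqrt N$. We show that agents can be added and withdrawn one by one so that this force stays bounded.

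The paper is organized as follows. Section \ref{sec-main} contains the statements and the control strategy. Section \ref{sec-bal} proves the balancing result. Sections \ref{sec-p1} and \ref{sec-p2} prove the two theorems, and Section \ref{sec-p3} proves the obstruction for other types of actuation.

\section{Main results}\label{sec-main}

A state $z'\in\X$ is called \emph{$M$-reachable} if, for every $z\in\X$ and every sufficiently large $T$, some piecewise constant, componentwise sparse control of size $M$ steers \eqref{syst} within $\X$ from $z$ at time $0$ exactly to $z'$ at time $T$. A flock or a mill is $M$-reachable if each of its states is.

\subsection{First main result: flocks}

The relevant size of the interaction is a factorization norm, of a kind familiar in discrepancy theory \cite{MNT}. Let $\Lambda_N$ be the infimum of the numbers $\lambda$ with the following property. For all $x_1,\dots,x_N\in\R^2$, there are vectors $b_j$ in a real Hilbert space $H$ and linear maps $A_i:H\to\R^2$ such that
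\begin{equation}\label{fact}
\nabla W(x_i-x_j)=A_ib_j,\qquad |b_j|\leq1,\qquad\|A_i\|_\HS\leq\lambda\qquad(1\leq i,j\leq N),
\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. Clearly $\Lambda_N\geq M_F$.

\begin{theorem}[Sparse control to flocks]\label{thm1}
Assume \ref{U0}. If
\begin{equation}\label{hypM}
M>\Mab+10\Lambda_N,
\end{equation}
then every flock in $\X$ is $M$-reachable. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $\nabla W(x)=\int_{\R^2}\sin(\xi\cdot x)\,k(\xi)\,d\xi$ with $k\in L^1(\R^2;\R^2)$, then $\Lambda_N\leq\|k\|_{L^1}$. Hence a single value of $M$ works for all $N$.
\item For Morse potentials, $\Lambda_N\leq\frac\pi2\big(\frac{C_A}{\ell_A}+\frac{C_R}{\ell_R}\big)\lceil\log_2N\rceil$.
\item In all cases, $\Lambda_N\leq M_F\sqrt N$.
\end{enumerate}
\end{theorem}

\begin{remark}[On the assumption in (a)]
By the Cauchy--Schwarz inequality, it holds whenever $W\in H^s(\R^2)$ for some $s>2$. This includes all smooth compactly supported potentials and all quasi-Morse potentials with $p>1$, in particular the one simulated in \cite{CKRT}. Nothing is assumed on the diameter, shape or stability of the flock.
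\end{remark}

We now describe the strategy; details are in Section \ref{sec-p1}. In the first three steps, the control is only required to satisfy $\sum_i|u_i|<M$. As in \cite{CKRT}, set
$$
\Omega_\eps=\{(x,v)\in\X\ \mid\ v=0,\ \max_i|F_i(x)|\leq\eps\}.
$$

\paragraph{Step 1: Taking the swarm apart.} One agent at a time is made to outrun the others, and is stopped far from them. This leads to $\Omega_\eps$. A dispersal is also used in \cite{CKRT} for unbounded potentials, but there it is achieved by acting on all agents at once.

\paragraph{Step 2: Rebuilding the swarm.} Any two points of $\Omega_\eps$ are joined by a path along which $\sum_i|F_i|<M$. Agents are carried between their positions and distant parking places, in a sequence provided by Proposition \ref{prop-bal} below. The path is followed by quasi-static deformation \cite{CT,CKRT}.

\paragraph{Step 3: Launching the flock.} From an equilibrium configuration at rest, an arbitrarily small control leads to the flock, along the heteroclinic orbit used in \cite{CKRT}.

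\paragraph{Step 4: Sparsification.} The control is replaced by short pulses on single agents. A fixed point argument keeps the endpoint exact.

\subsection{Second main result: mills}

A flock remains balanced if the weights of all agents are reduced in the same proportion. A mill does not, since its speed is imposed by the self-propulsion. We get around this in two ways, under the assumption of \cite[Theorem 1]{CKRT}:
\begin{enumerate}[label=$\bf(U_1)$]
\item\label{U1} $W\in C^2(\R^2)$, $W$ is bounded, and $L=\sup_x\|\Hess W(x)\|<+\infty$.
\end{enumerate}

\begin{theorem}[Sparse control to mills]\label{thm2}
Assume \ref{U0} and \ref{U1}.
\begin{enumerate}
\item Assume \eqref{hypM} and
\begin{equation}\label{fast}
M_F\leq\frac{\alpha c}{100},\qquad L\leq\frac{\alpha^2}{100}.
\end{equation}
Then every state whose uncontrolled trajectory exists for all $t\leq0$, with bounded velocities, is $M$-reachable. In particular, every mill is $M$-reachable.
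\item Let $\alpha,\beta>0$ be arbitrary, and consider a mill ring of radius $R$. Assume that there is $\rho>0$ such that
\begin{equation}\label{cont}
U'(\rho)\geq\frac{c^2}\rho,\qquad
\max\big(U'(r),\phi_N(r)\big)\geq\frac{c^2}r\quad\text{for all $r$ between $\rho$ and $R$}.
\end{equation}
If $M>\Mab+5M_F+2\pi L\max(\rho,R)$, then this mill ring is $M$-reachable.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope of the two statements]
Condition \eqref{fast} does not involve $N$. For a given potential and cruise speed, it holds as soon as $\alpha$ is large enough. The first statement then also covers double mills and all other periodic or recurrent motions.

Condition \eqref{cont} holds for the rings of the power laws $U(r)=r^a/a-r^b/b$, $a>b\geq2$, cut off at a large distance. Indeed, for the power law, $r\phi_N(r)=a_Nr^a-b_Nr^b$, where $a_N$ and $b_N$ lie between two positive constants. This function increases wherever it is positive. Hence the mill radius $R_N$ is unique and bounded in $N$, and \eqref{cont} holds for any $\rho\geq\sup_NR_N$ with $\rho^a-\rho^b\geq c^2$. It is unaffected by changing $U$ beyond $2\rho$, and the resulting bound on $M$ is independent of $N$.
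\end{remark}

\subsection{Other types of actuation}

\begin{proposition}\label{prop-obs}
Let $\alpha,\beta,M_0>0$. There exist $\theta\in(0,\frac12)$ and a smooth radial potential supported in $\{|x|\leq2\}$ such that the following holds for every $N$. Suppose that at least $(1-\theta)N$ agents start at rest at a common point and receive controls $|u_i|\leq M_0$. Then their mutual distances stay below $1$, whatever the controls of the other agents.
\end{proposition}

For this potential, every configuration with mutual distances larger than $2$ gives a flock, which is not reached in this situation. This has three consequences. The threshold for $M$ in Theorem \ref{thm1}(a) cannot in general tend to $0$ as $N\to+\infty$. The evenly spread constraint $|u_i|\leq M/N$ is insufficient once $N\geq M/M_0$. Finally, a fixed set of at most $\theta N$ leaders is insufficient, however strongly they are pushed.

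\section{Balancing vectors along the edges of a cube}\label{sec-bal}

For vectors $b_1,\dots,b_N$ and $S\subset[N]=\{1,\dots,N\}$, write $b_S=\sum_{j\in S}b_j$.

\begin{proposition}\label{prop-bal}
Let $A:H\to H'$ be a linear map between Euclidean spaces, and let $b_1,\dots,b_N$ lie in the unit ball of $H$. There is a finite chain of sets going from $\emptyset$ to $[N]$, in which consecutive sets differ by one element, and every set $S$ of the chain satisfies
$$
|Ab_S|^2\leq|Ab_{[N]}|^2+54\|A\|_\HS^2 .
$$
\end{proposition}

For increasing chains and $b_{[N]}=0$, bounding $|b_S|$ is the Steinitz problem. The classical bound in dimension $d$ is $d$ \cite{GS}, and the optimal Euclidean order $\sqrt d$ is obtained in the preprint \cite{OAI}. Our forces live in dimension $2N$, where this gives only $\sqrt N$. Hilbert--Schmidt operators were used for rearrangements in nuclear spaces by Banaszczyk \cite{Ban}. Here we exploit the freedom to remove elements. The matrix $Q$ and the test directions below are inspired by the Gram--Schmidt walk \cite{BDGL} and by its covariance bound \cite{HSSZ}. One direction of concavity suffices to round a point of the cube to a vertex. We show that two suffice to round a whole path.

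\begin{lemma}\label{lem-morse}
Let $\Psi$ be smooth near $[0,1]^N$. Assume that, on each open face of dimension $n\geq1$, the Hessian of the restriction of $\Psi$ has everywhere at least $\min(n,2)$ negative eigenvalues. If two vertices are joined by a path in the cube on which $\Psi<a$, then they are joined by a chain of adjacent vertices at which $\Psi<a$.
\end{lemma}

\begin{proof}
Since the path is compact, we may lower $a$ slightly and add a small linear function to $\Psi$. By Sard's theorem, a generic such function ensures the following: at each critical point of the restriction to an open face (vertices included), the Hessian along the face is invertible and the partial derivatives transverse to the face are nonzero.

On the torus $(\R/\pi\mathbb Z)^N$, let $G(\theta)=\Psi(\sin^2\theta_1,\dots,\sin^2\theta_N)$. Each vertex has a unique preimage, with which we identify it. We have
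$$
\partial_jG=\sin2\theta_j\,\partial_j\Psi,\qquad
\partial_j\partial_kG=\sin2\theta_j\sin2\theta_k\,\partial_j\partial_k\Psi+2\delta_{jk}\cos2\theta_j\,\partial_j\Psi .
$$
Thus $G$ is a Morse function, and all vertices are critical. By assumption, critical points of index $0$ are vertices, and those of index $1$ are vertices or lie above open edges. Also, $\Psi$ is strictly concave on every edge.

We claim that, for each regular value $s$, every component of $\{G\leq s\}$ contains a vertex, and any two of its vertices are joined by a chain of adjacent vertices at which $\Psi\leq s$. This is void for $s<\min G$. When $s$ crosses a critical value, the sublevel set changes by attaching a descending disc at each critical point $p$ of that level \cite[\S3]{Milnor}. There are four cases.
\begin{itemize}
\item If $p$ has index $0$, it creates a component whose only vertex is $p$.
\item If $p$ is not a vertex and has index at least $2$, the disc is attached along a connected sphere. No vertex is added and no components merge.
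\item If $p$ has index $1$ and lies above an open edge, then $\Psi$ decreases along the edge from $p$ to both endpoints. The disc therefore joins the components of these two vertices, which are adjacent.
\item If $p$ is a vertex of positive index, then $\Psi$ has a negative derivative along some edge issuing from $p$. By concavity it decreases all the way to the adjacent vertex $p'$. The disc is attached only to the component of $p'$: for index at least $2$ its boundary is connected, and for index $1$ both descending directions lie above this edge.
\end{itemize}
The claim is preserved in each case. The given path lifts to the torus, so the lemma follows by taking a regular value slightly below $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-bal}]
We may assume $\|A\|_\HS=1$. Let $Bh=\sum_jh_jb_j$. For $m\in[0,1]^N$, set $D=\operatorname{diag}\big(m_j(1-m_j)\big)$, $Q=(I+BDB^\top)^{-1}$, and
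$$
\Psi(m)=|ABm|^2+27\big(1-\tr(AQA^\top)\big)+27\Big(1-\frac1{1+\tr D}\Big).
$$
Since $0<Q\leq I$, both brackets lie in $[0,1)$, and they vanish at the vertices. Hence $\Psi(\mathbf 1_S)=|Ab_S|^2$, while $\Psi<|Ab_{[N]}|^2+54$ on the main diagonal. It remains to check the assumption of Lemma \ref{lem-morse}.

Let $m$ lie in an open face of dimension $n$, and let $J=\{j\mid 0<m_j<1\}$. Set
$$
\omega_j=|AQb_j|^2\in[0,1],\qquad\delta=(1+n/4)^{-2}\leq(1+\tr D)^{-2}.
$$
Along $m+sh$, the matrix $Q^{-1}$ becomes $Q^{-1}+sE-s^2\sum_jh_j^2b_jb_j^\top$, with $E$ symmetric. The coefficient of $s^2$ in its inverse is
$$
QEQEQ+\sum_jh_j^2\,Qb_jb_j^\top Q,
$$
and $QEQEQ\geq0$. Likewise, the coefficient of $s^2$ in $(1+\tr D)^{-1}$ is at least $\delta|h|^2$. Therefore
\begin{equation}\label{hess}
\tfrac12\Hess\Psi(h,h)\leq|ABh|^2-27\sum_j(\omega_j+\delta)h_j^2 .
\end{equation}
For $y\in\R^N$ supported in $J$, let $h=y-DB^\top QBy$. Then $h$ is supported in $J$, and
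\begin{equation}\label{dir}
Bh=QBy,\qquad|h_j-y_j|\leq\tfrac14\textstyle\sum_l|y_l| .
\end{equation}
If $J=\{j\}$, take $y_j=1$. Then $|ABh|^2=\omega_j$ and $h_j\geq\frac34$, so \eqref{hess} is negative.

Let $n\geq2$. The $n$ numbers $\omega_j+\delta$, $j\in J$, lie in $[\delta,1+\delta]$, and $1+1/\delta\leq(13/4)^{n-1}$. Hence there are distinct $j,k\in J$ with
$$
\omega_j+\delta\leq\omega_k+\delta\leq\tfrac{13}4(\omega_j+\delta).
$$
For $y$ supported in $\{j,k\}$, \eqref{dir} gives $|y_j|+|y_k|\leq2(|h_j|+|h_k|)$. So the vectors $h$ form a plane, on which
$$
|ABh|^2\leq\omega_k(|y_j|+|y_k|)^2\leq8\omega_k(h_j^2+h_k^2)\leq26(\omega_j+\delta)(h_j^2+h_k^2).
$$
By \eqref{hess}, the Hessian is negative definite on this plane.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec-p1}

Every curve $x\in W^{2,\infty}(0,T;\R^{2N})$ with $(x,\dot x)\in\X$ on $[0,T]$ solves \eqref{syst} for the control
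$$
u_i=\ddot x_i-f(\dot x_i)+F_i(x).
$$
Call the curve \emph{admissible} if $\operatorname{ess\,sup}_t\sum_i|u_i(t)|<M$. Write $z\goes z'$ if an admissible curve joins $z$ to $z'$ in some time $T>0$. This relation is transitive, and it has two further properties.
\begin{itemize}
\item \emph{Openness.} Adding a small cubic polynomial to an admissible curve moves its end states to any nearby states. The control depends continuously on them in $L^\infty$, so the curve stays admissible.
\item \emph{Quasi-static deformation.} Suppose that $x$ and $x'$ are joined by a piecewise smooth path of allowed configurations on which $\sum_i|F_i|<M$. Then $(x,0)\goes(x',0)$. Indeed, if the path is followed slowly, stopping at its ends and corners, then $\ddot x_i-f(\dot x_i)$ is uniformly small.
\end{itemize}

\subsection{Proof of Step 1}

The first lemma is needed only when $W$ is not $C^2$.

\begin{lemma}\label{lem-coll}
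Let the initial state be in $\X$. Let some agents follow prescribed $W^{2,\infty}$ curves on $[0,T]$, without colliding with one another. For every $\eta>0$, the other agents can be given controls of total size at most $\eta$ such that the state stays in $\X$ on $[0,T]$.
\end{lemma}

\begin{proof}
The free motion of the other agents exists up to some $t_0>0$. By adding cubic polynomials, their state at $t_0$ can be moved to any nearby point with controls of total size at most $\eta$. It thus suffices to show that almost every state at $t_0$ leads to no collision under free motion.

Take these states in a bounded set. Until the first collision, positions and velocities are uniformly bounded. The Jacobian of the flow is $\exp\int\sum_i\operatorname{div}f(v_i)\,dt$, so it is bounded below. Consider a time grid of mesh $\delta$ starting at $t_0$. At the last grid time before a collision, some free agent is within $O(\delta)$ of another agent. For each grid time, this happens for a set of initial states of measure $O(\delta^2)$. There are $O(1/\delta)$ grid times, and we let $\delta\to0$.
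\end{proof}

\begin{lemma}\label{lem-disp}
Assume $M>\Mab+2M_F$. For all $z\in\X$ and $r_0>0$, there is a configuration $x$ with mutual distances at least $r_0$ such that $z\goes(x,0)$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\Mab+2M_F+6\eta<M$. Increase $r_0$ so that $|U'|\leq\eta/N$ on $[r_0,+\infty)$. Define $c<K<K'$ by
$$
g(K)=-M_F-2\eta,\qquad g(K')=-M_F-3\eta,
$$
and let $\tau=K'/\eta$. Agents that have not yet been treated receive only the controls of Lemma \ref{lem-coll}. Their speeds decrease at rate at least $\eta$ while above $K$. After waiting, we may therefore assume that these speeds are, and remain, at most $K$.

Given $d>0$, we \emph{extract} agent $j$ as follows. Accelerate it at rate $\eta$ in the direction $e$ of its velocity (any direction if it is at rest) up to speed $K'$, and let it cruise. For each untreated agent $l$, the quantity $(x_j-x_l)\cdot e$ then increases at rate at least $K'-K$. The times at which $|x_j-x_l|<d+2K'\tau$ thus have measure at most $2(d+2K'\tau)/(K'-K)$. Choose the first cruising time at which this inequality fails for every $l$, and decelerate agent $j$ at rate $\eta$ to rest. It ends at distance at least $d$ from all untreated agents, after a time at most
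$$
T(d)=2\tau+\frac{2N(d+2K'\tau)}{K'-K}.
$$
During the extraction,
$$
|u_j|\leq\eta+\max_{[0,K']}|g|+M_F\leq\Mab+2M_F+4\eta .
$$
Afterwards, agent $j$ is kept at rest by the control $u_j=F_j$.

Set $d_N=r_0$ and, by downward induction, $d_j=r_0+K'\sum_{l>j}T(d_l)$. Extract agents $1,\dots,N$ in turn, with $d=d_j$ for agent $j$. No speed exceeds $K'$, so a stopped agent stays at distance at least $r_0$ from all others. Keeping the stopped agents at rest therefore costs at most $\eta$ in total. The untreated agents cost at most $\eta$ as well, so the curve is admissible.
\end{proof}

Since $\Lambda_N\geq M_F$, the lemma applies under \eqref{hypM}. For $r_0$ large, it leads to $\Omega_\eps$.

\subsection{Proof of Step 2}

\begin{lemma}\label{lem-build}
Assume $M>10\Lambda_N$. For $\eps>0$ small enough, $z\goes z'$ for all $z,z'\in\Omega_\eps$.
\end{lemma}

\begin{proof}
Choose $\lambda>\Lambda_N$ and $\eps>0$ with $10\lambda+2N\eps<M$. Let $z=(x,0)$ and $z'=(x',0)$. Choose parking places $p_1,\dots,p_N$ so far from one another, and from all $x_i$ and $x_i'$, that $|U'|\leq\eps$ at all these distances. By quasi-static deformation, it suffices to join $p$ to $x$ by a path on which $\sum_i|F_i|<M$, since the same construction applies to $x'$.

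Take a factorization \eqref{fact} for $x$, with $H$ reduced to the span of the $b_j$. Define $Ab=N^{-1/2}(A_1b,\dots,A_Nb)$, so that $\|A\|_\HS\leq\lambda$. As $A_ib_{[N]}=NF_i(x)$, we have $|Ab_{[N]}|\leq N\eps$. Proposition \ref{prop-bal} gives a chain of sets $S$ from $\emptyset$ to $[N]$ on which $|Ab_S|\leq8\lambda+N\eps$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{partial}
\sum_{i\in S}\Big|\frac1N\sum_{j\in S}\nabla W(x_i-x_j)\Big|\leq\frac1N\sum_{i=1}^N|A_ib_S|\leq|Ab_S|\leq8\lambda+N\eps .
\end{equation}

To each $S$ associate the configuration in which agent $i$ is at $x_i$ if $i\in S$, and at $p_i$ otherwise. To pass between $S$ and $S\cup\{j\}$, move agent $j$ along a smooth arc whose interior avoids the other agents. During this move, the contributions to $\sum_i|F_i|$ are of three types. Pairs inside $S$ are bounded by \eqref{partial}. Pairs containing $j$ contribute at most $2M_F\leq2\lambda$. The remaining pairs contain a parked agent, and contribute at most $N\eps$. The total is at most $10\lambda+2N\eps<M$.
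\end{proof}

Combining Lemmas \ref{lem-disp} and \ref{lem-build}, we have shown that, under \eqref{hypM} and for small $\eps$,
\begin{equation}\label{hub}
z\goes z'\qquad\text{for all }z\in\X,\ z'\in\Omega_\eps .
\end{equation}

\subsection{Proof of Step 3}

Let the target have positions $x^*$, with $F(x^*)=0$, and common velocity $ce$, with $|e|=1$. The solution of $\dot s=g(s)+M/(2N)$, $s(0)=0$, reaches $c$ at a finite time $T$. The curve
$$
x_i(t)=x_i^*-e\int_t^Ts(t')\,dt'
$$
starts in $\Omega_\eps$, ends at the target, and has $\sum_i|u_i|=M/2$. By \eqref{hub}, every state is joined to the target by an admissible curve. We may wait at a rest state along the way, so any sufficiently large duration is possible.

\subsection{Proof of Step 4}

\begin{lemma}\label{lem-sparse}
If an admissible curve joins $z$ to $z'$ in time $T$, then a piecewise constant, componentwise sparse control of size $M$ steers $z$ to $z'$ in time $T$.
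\end{lemma}

\begin{proof}
By openness, for $\zeta$ in a small closed ball $\mathcal B$ centred at $z'$, there is an admissible curve from $z$ to $\zeta$ whose control $u^\zeta$ depends continuously on $\zeta$. Divide $[0,T]$ into $n$ equal intervals, and let $\bar u_i$ be the mean of $u_i^\zeta$ on one of them. On this interval, push the agents successively, agent $i$ with the force $M\bar u_i/|\bar u_i|$ during a time $T|\bar u_i|/(nM)$. These times add up to less than $T/n$, and we use no control in the remainder.

The resulting sparse control $u^{\zeta,n}$ depends continuously on $\zeta$ in $L^1$. Its primitive agrees with that of $u^\zeta$ at the ends of the intervals, and differs from it by at most $2MT/n$ everywhere. The vector field is Lipschitz on a compact neighbourhood of the admissible curves in $\X$. By Gronwall's lemma, for large $n$ the new trajectory stays in this neighbourhood, and its endpoint $E_n(\zeta)$ is continuous and tends to $\zeta$ uniformly on $\mathcal B$. Hence $\zeta\mapsto z'+\zeta-E_n(\zeta)$ maps $\mathcal B$ into itself for large $n$. Brouwer's theorem gives $\zeta$ with $E_n(\zeta)=z'$.
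\end{proof}

This proves that every flock is $M$-reachable under \eqref{hypM}.

\subsection{Proof of the estimates on $\Lambda_N$}

(a) Let $\lambda=\|k\|_{L^1}$, which we may assume positive, and let $d\sigma=|k|\,d\xi/\lambda$. In $H=L^2(\sigma;\R^2)$, set $b_j(\xi)=(\cos\xi\cdot x_j,\sin\xi\cdot x_j)$ and
$$
A_ib=\lambda\int\frac{k(\xi)}{|k(\xi)|}\,\big\langle(\sin\xi\cdot x_i,-\cos\xi\cdot x_i),b(\xi)\big\rangle\,d\sigma(\xi).
$$
Then $|b_j|=1$, $\|A_i\|_\HS=\lambda$ and $A_ib_j=\nabla W(x_i-x_j)$.

(b) Factorizations with constants $\lambda_1,\lambda_2$ add up to one with constant $\lambda_1+\lambda_2$: take the direct sum, multiplying the vectors by $\sqrt{\lambda_l/(\lambda_1+\lambda_2)}$ and dividing the maps by the same numbers. So it suffices to treat $W(x)=e^{-|x|/\ell}$. With $e_\theta=(\cos\theta,\sin\theta)$,
$$
\nabla W(x)=-\frac{\pi}{2\ell}\,e^{-|x|/\ell}\int_0^{2\pi}e_\theta\sign(e_\theta\cdot x)\,\frac{d\theta}{2\pi}.
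$$
The function $e^{-|x|/\ell}$ is positive definite, so $e^{-|x_i-x_j|/\ell}=\langle\gamma_i,\gamma_j\rangle$ for some unit vectors $\gamma_i$. Let $q=\lceil\log_2N\rceil$. For fixed $\theta$, replace the numbers $e_\theta\cdot x_i$ by their ranks $n_i\in\{1,\dots,2^q\}$, equal numbers receiving equal ranks. Then
$$
\sign(n_i-n_j)=\sum_I\big(\mathbf 1_{I^+}(n_i)\mathbf 1_{I^-}(n_j)-\mathbf 1_{I^-}(n_i)\mathbf 1_{I^+}(n_j)\big),
$$
where $I$ runs over the dyadic intervals of length at least $2$, with lower and upper halves $I^-$ and $I^+$. Each rank lies in exactly $q$ such intervals. The sum is therefore a scalar product $q\langle a_i(\theta),a_j'(\theta)\rangle$, with unit vectors $a_i,a_j'$. In the space of square integrable functions of $\theta$, the choice
$$
b_j=\gamma_j\otimes a_j',\qquad A_ib=-\frac{\pi q}{2\ell}\int_0^{2\pi}e_\theta\,\langle\gamma_i\otimes a_i(\theta),b(\theta)\rangle\,\frac{d\theta}{2\pi}
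$$
gives \eqref{fact} with $\lambda=\pi q/(2\ell)$.

(c) Take for $(b_j)$ the canonical basis of $\R^N$, and for $A_i$ the matrix with columns $\nabla W(x_i-x_j)$. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec-p2}

By Lemma \ref{lem-sparse}, it suffices to construct admissible curves. They all pass through a rest state, so their duration can be increased at will.

\subsection{Proof of the first statement}

Use $1/\alpha$ as unit of time and $c$ as unit of speed. Then $\alpha=\beta=1$, and \eqref{fast} reads $M_F,L\leq0.01$. We work with the free dynamics in reversed time, $y(t)=x(-t)$, $p(t)=-v(-t)$:
\begin{equation}\label{rev}
\dot y_i=p_i,\qquad\dot p_i=-f(p_i)-F_i(y).
\end{equation}
Writing $p_i=s_ie_{\theta_i}$, the second equation becomes
\begin{equation}\label{polar}
\dot s_i=-g(s_i)-F_i(y)\cdot e_{\theta_i},\qquad\dot\theta_i=-\frac{F_i(y)\cdot e_{\theta_i}^\perp}{s_i}.
\end{equation}
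We have $\dot s_i\geq0.01$ when $s_i\geq1.01$, and $\dot s_i\leq-0.009$ when $0.1\leq s_i\leq0.99$. The solution $(y^*,p^*)$ issued from the target has bounded speeds. So, after some positive time, each agent is either \emph{slow} forever ($s_i^*\leq0.1$) or \emph{fast} forever ($|s_i^*-1|\leq0.01$). Take this time as the new origin, and let $z^*=(y^*(0),-p^*(0))$. Free motion joins $z^*$ to the target. By openness, it suffices to reach states arbitrarily close to $z^*$.

\paragraph{Step 1: A nearby solution on which all agents slow down.} Fix $T>0$ and let $w(t)=e^{t-T}$. Let $\mathcal K$ be the closed convex set of continuous functions $y_i$ (for all $i$) and $\theta_i$ (for fast $i$) on $[0,T]$ such that
$$
|y_i-y_i^*|\leq w,\qquad|\theta_i-\theta_i^*|\leq w .
$$
For such functions, $|F_i(y)-F_i(y^*)|\leq0.02w$. The two components of the force in \eqref{polar} differ from their starred values by at most $0.03w$. We define new functions $(\tilde y,\tilde\theta)$ as follows.

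For a fast agent, solve the first equation of \eqref{polar} on $[0,T]$ with the terminal condition $s_i(T)=0.9$. Since $g(0.9)>0.01$ and $g(1.1)<-0.01$, the solution stays in $[0.9,1.1]$, where $-g'\geq1.43$. Comparing with $s_i^*$ gives
$$
|s_i(t)-s_i^*(t)|\leq0.11\,e^{-1.43(T-t)}+0.03\int_t^Te^{-1.43(t'-t)}w(t')\,dt'\leq0.2\,w(t).
$$
Define $\tilde\theta_i$ by integrating the right-hand side of the second equation of \eqref{polar}, starting from $\theta_i^*(0)$. The integrand differs from its starred value by at most $(0.03/0.9+0.002/0.81)w\leq0.04w$. Hence $|\tilde\theta_i-\theta_i^*|\leq0.04w$, and $p_i=s_ie_{\tilde\theta_i}$ satisfies $|p_i-p_i^*|\leq0.25w$.

For a slow agent, solve $\dot p_i=-f(p_i)-F_i(y)$ with $p_i(0)=p_i^*(0)$. The solution stays in the ball of radius $0.1$, where $f$ is monotone. Hence $|p_i-p_i^*|\leq0.02w$.

Finally, let $\tilde y_i(t)=y_i^*(0)+\int_0^tp_i$. The map $(y,\theta)\mapsto(\tilde y,\tilde\theta)$ is continuous from $\mathcal K$ to $\mathcal K$, and its image is uniformly Lipschitz in $t$. By Schauder's theorem it has a fixed point. This is a solution of \eqref{rev} with
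$$
y(0)=y^*(0),\qquad|p_i(0)-p_i^*(0)|\leq e^{-T},\qquad|p_i(T)|\leq0.9\quad\text{for all }i .
$$

\paragraph{Step 2: Connecting this solution to $\Omega_\eps$.} Continue the solution for $t\geq T$. All speeds stay at most $0.9$, so
$$
\frac d{dt}\Big(\frac12\sum_i|p_i|^2+\frac1{2N}\sum_{i\neq j}W(y_i-y_j)\Big)=-\sum_i(1-|p_i|^2)|p_i|^2\leq-0.19\sum_i|p_i|^2 .
$$
As $W$ is bounded, $p$ is square integrable. Both $p$ and $\dot p$ are Lipschitz in time, so Barbalat's lemma gives $p\to0$ and then $\dot p\to0$. Therefore $F(y)\to0$.

Let $(\bar x,\bar v)=(y(t_1),-p(t_1))$ with $t_1$ large. The curve $\bar x+\frac12(t^2-1)\bar v$, $0\leq t\leq1$, starts in $\Omega_\eps$, ends at $(\bar x,\bar v)$, and is admissible. From there, free motion leads to $(y(0),-p(0))$. By \eqref{hub}, this state can be reached from every state. It tends to $z^*$ as $T\to+\infty$. \qed

\subsection{Proof of the second statement}

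We build the ring around a temporary core of agents at rest, which supplies the missing centripetal force. Put the centre of the target at the origin, let $\bar r=\max(\rho,R)$, and fix a small $\eta>0$. By Lemma \ref{lem-disp} and a slow translation, we first park the agents far from one another and from the disc of radius $\bar r$. We take these distances so large that $|U'|\leq\eta/N$ at all of them.

\paragraph{Step 1: A path of approximately balanced weights.} For $\mu,\nu\geq0$ with $\mu+\nu\leq1$, let
$$
\Delta(\mu,\nu,r)=\mu U'(r)+\nu\phi_N(r)-c^2/r .
$$
By \eqref{cont}, $\Delta(\cdot,\cdot,r)$ has a zero for every $r$ between $\rho$ and $R$. For $r=\rho$ there is a zero $(\mu_0,0)$, and for $r=R$ there is the zero $(0,1)$. Take a fine subdivision of the interval of radii, with a zero at each of its points. Alternately move $r$ to the next point with fixed weights, and move the weights linearly to the next zero. Since $\Delta$ is uniformly continuous, and affine in $(\mu,\nu)$, this gives a polygonal path from $(\mu_0,0,\rho)$ to $(0,1,R)$ on which $|\Delta|\leq\eta/N$.

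\paragraph{Step 2: Realizing the path.} To $(\mu,\nu,r)$ we associate $n=\lfloor N\mu\rfloor$ agents at rest at the origin, and $k=\lfloor N\nu\rfloor$ equally spaced agents on the circle of radius $r$, turning at speed $c$ in the direction of the target. The other agents are parked. We assemble the initial core one agent at a time, and then follow the path by finitely many moves of the following types.
\begin{itemize}
\item To change $r$, vary the radius slowly, at tangential speed $c$.
\item To increase $n$, carry a parked agent slowly to the origin.
\item To increase $k$, first shift the angles in the rotating frame slowly from $2\pi l/k$ to $2\pi l/(k+1)$, for $l=1,\dots,k$. Then carry a parked agent slowly to the circle, raise its speed along the circle slowly to $c$, and shift its angle slowly to the vacant place.
\end{itemize}
To decrease $n$ or $k$, vary the same parameters in the opposite order. Agents may cross, since $W\in C^2(\R^2)$. At most one agent is in transit, and it is counted in neither $n$ nor $k$. Once the initial core is built, we always have
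\begin{equation}\label{round}
N\mu-1\leq n\leq N\mu,\qquad N\nu-1\leq k\leq N\nu .
\end{equation}
The process ends at the required mill ring. The agents are identical, so we can assign their roles in advance to obtain the required cyclic order. We obtain the required phase by waiting.

\paragraph{Step 3: Estimating the control.} Let $\sigma_r$ be the uniform probability measure on the circle. Throughout the moves, the $l$-th ring agent $y_l$ stays in the arc $[2\pi(l-1)/k,2\pi l/k]$. Its mean distance to the points of this arc is at most $\pi r/k$. Hence, for all $z\in\R^2$,
\begin{equation}\label{riem}
\Big|\sum_{l=1}^k\nabla W(z-y_l)-k\int\nabla W(z-y)\,d\sigma_r(y)\Big|\leq\pi Lr .
\end{equation}
The integral vanishes at $z=0$. For $|z|=r$, it is within $\pi Lr/N$ of $\phi_N(r)z/r$, by \eqref{riem} applied to the regular $N$-gon through $z$.

Ignore for the moment the parked agents, the agent in transit, and the terms that vanish as the moves are slowed down. A core agent needs a control of size at most $\pi Lr/N$. A ring agent needs the control $F_i-c^2x_i/r^2$. By \eqref{round}, \eqref{riem} and $|\phi_N|\leq M_F$, its size is at most
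$$
\Big|\frac nNU'(r)+\frac kN\phi_N(r)-\frac{c^2}r\Big|+\frac{2\pi Lr}N\leq\frac{\eta+2M_F+2\pi Lr}N .
$$
Together, core and ring need at most $\eta+2M_F+2\pi L\bar r$.

The pairs containing the agent in transit add at most $2M_F$. Its self-propulsion and centripetal acceleration add at most $\Mab+c^2/r$, and $c^2/r\leq M_F$ by \eqref{cont}. The other pairs containing a parked agent add at most $\eta$. For sufficiently slow moves we obtain
$$
\sum_i|u_i|\leq\Mab+5M_F+2\pi L\bar r+3\eta,
$$
which is less than $M$ if $\eta$ is small. \qed

\section{Proof of Proposition \ref{prop-obs}}\label{sec-p3}

We use a Lyapunov estimate in the spirit of the cohesiveness results of \cite{MP}. Fix a smooth radial $W_0$, supported in $\{|x|\leq2\}$, with $\nabla W_0(x)=x$ for $|x|\leq1$. Take $W=\kappa W_0$ and $\theta=1/\kappa$, with $\kappa>2$ large. Below, $C$ and $C'$ do not depend on $\kappa$ or $N$.

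Let $I$ be the set of agents in the statement. The interaction forces and controls acting on them are at most $C\kappa$, so their speeds are at most $C\kappa^{1/3}$. As long as their mutual distances are at most $1$, each difference $y=x_i-x_j$, with $i,j\in I$, satisfies
$$
\ddot y=\alpha\dot y-P(t)\dot y-\kappa'y+d(t),\qquad\kappa'=\frac{\kappa|I|}N\geq\frac\kappa2,\qquad|d|\leq2M_0+2\sup|\nabla W_0| .
$$
Here $P$ is the mean of $\beta(|v|^2\mathrm{Id}+2vv^\top)$ over the segment from $v_j$ to $v_i$. It is symmetric and nonnegative, with $\|P\|\leq C\kappa^{2/3}$ and $\dot y\cdot P\dot y\geq\frac\beta4|\dot y|^4$.

Let $V=\frac12|\dot y|^2+y\cdot\dot y+\frac{\kappa'}2|y|^2$. Using $2|y\cdot P\dot y|\leq\dot y\cdot P\dot y+\|P\||y|^2$, we get for large $\kappa$
\begin{align*}
\dot V&=(\dot y+y)\cdot(\alpha\dot y-P\dot y+d)+|\dot y|^2-\kappa'|y|^2\\
&\leq-\tfrac\beta8|\dot y|^4+C(1+|\dot y|^2)-(\kappa'-C\kappa^{2/3})|y|^2\leq C'-V .
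\end{align*}
Since $V(0)=0$, it follows that $\frac{\kappa'-1}2|y|^2\leq V\leq C'$. For $\kappa$ large this gives $|y|\leq\frac12$, so no mutual distance in $I$ ever reaches $1$. \qed

\section{Concluding remarks}

For interaction forces with an integrable Fourier transform, the total force needed to reach every flock does not grow with the swarm, provided that it can be moved from one agent to another. The price is paid in time. Our controls are open-loop, and the duration of the construction grows rapidly with $N$. Finding the best trade-off between force and time, and a feedback version of the strategy, are natural next problems.

We have not proved that every mill is reachable with a force independent of $N$. Outside the two situations of Theorem \ref{thm2}, this remains open. We also do not know whether the logarithm is necessary for Morse potentials, and unbounded repulsive forces are not covered by our arguments.

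\end{document}
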